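# The Minimax Regret of Distributed Online Linear Quadratic Control over Doubly Stochastic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed online linear quadratic (LQ) control, $m$ agents steer identical known plants, and each is judged on the sum of all agents' time-varying costs. Chang and Shahrampour bounded the regret by $O((1-\beta)^{-1/2}\sqrt T)$, where $\beta$ is the second singular value of a doubly stochastic weight matrix. We determine how far this bound can be improved. For Gaussian noise, oblivious trace-bounded costs, $k\ge2$ inputs, $m,T\ge2$ and $\beta\in[0.9,1)$, the minimax regret on the worst plant and network has order
$$m\,\tau\,k\log\Big(1+\frac{\sqrt{T/\tau}}{k}\Big),\qquad \tau=\min\Big\{T,\frac{\log(1+m\delta)}{\delta}\Big\}.$$
Here $\delta=1-\beta$ if one-way links are allowed and $\delta=\sqrt{1-\beta}$ otherwise. The constants depend only on the noise, cost and stability parameters. With one-way links, $k\ge\sqrt{T/\tau}$, $m\ge(1-\beta)^{-2}$ and $T$ large enough, the order is $m\sqrt{T\log m/(1-\beta)}$. In that regime neither exponent of the original bound can be lowered, and the original algorithm is optimal after a change of step size.

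## I. Introduction

Online LQ control seeks a controller that competes with the best linear feedback when the cost matrices change arbitrarily. Cohen et al. [2] obtained $O(\sqrt T)$ regret by gradient descent on steady-state covariance matrices. Chang and Shahrampour [1] extended this method to a network in which each agent sees only its own share of the cost. Their bound, $O((1-\beta)^{-1/2}\sqrt T)$, does not depend on the number of inputs, and it came without a lower bound.

There are reasons to doubt both exponents. Accelerated gossip replaces $(1-\beta)^{-1/2}$ by $(1-\beta)^{-1/4}$ in distributed online convex optimization [4]. Strongly convex costs permit polylogarithmic regret in centralized control [5]–[7]. However, these results use hypotheses that [1] does not make: symmetric weights, and a lower bound on the eigenvalues of the costs.

In this paper, we find the minimax regret jointly in the horizon, the network size, the spectral gap and the input dimension. The proof has three parts.

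1. We construct doubly stochastic networks in which a third of the agents need order $\log(1+m(1-\beta))/(1-\beta)$ rounds to reach agent 1. No network with the same $m$ and $\beta$ is slower by more than a constant factor.
2. We embed delayed linear regression in a two-state plant whose costs have no linear or state-input terms. The resulting lower bound allows messages of unlimited size.
3. We match this bound for every $k\ge2$ with a log-determinant version of the semidefinite program (SDP) in [1], [2]. The controller omits the Gaussian randomization that the SDP prescribes, and the saving pays for the communication delay.

### A. Related Work

**Distributed Online Control:** The model of [1] has been extended to unknown dynamics [8], adversarial disturbances [9] and spectral controllers [10]. These works give upper bounds. We know of no published lower bound that matches [1].

**Network Dependence of Regret:** The algorithm of [1] builds on Yan et al. [3]. For convex losses and symmetric positive semidefinite weights, Wan et al. [4] prove an upper bound $O(m(1-\beta)^{-1/4}\sqrt{T\log m})$ and a lower bound without the logarithm. Qiu et al. [11] obtain logarithmic regret for exp-concave losses without dynamics. We borrow the device of hiding information at distant agents [4], [12] and of repeating a loss for the length of a delay [13].

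For directed graphs, Liang et al. [14] prove a lower bound linear in the inverse spectral gap for stochastic optimization with column-stochastic weights. Their example is a chain with resets and a nonuniform stationary vector, akin to the winning-streak chain [15]. Our one-way network also uses resets, but it is doubly stochastic and has extremal distances for its size. Our diameter estimates refine standard arguments [16], [17].

**Fast Rates in Online LQ Control:** The bounds in [5], [7] assume strong convexity. The $O(\log T)$ bound of Akbari et al. [6] assumes uniformly positive definite costs and bounded Riccati iterates. It is noted in [5] that the SDP relaxation removes the curvature needed for fast rates; Lemma 1 recovers that curvature. Log-determinant regularization is familiar in online linear optimization [19], and omitting the randomization is analogous to playing the mean of a Gaussian exponential-weights distribution [21]. Bayesian lower bounds for online regression appear in [20].

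## II. Problem Formulation

### A. Notation

| Symbol | Meaning |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or spectral norm, Frobenius norm |
| $M\bullet N$ | $\mathrm{Tr}(M^\top N)$ |
| $M\succeq N$ | $M-N$ is positive semidefinite |
| $c,c_1,c_2,\dots$ | positive constants depending only on $\kappa,\gamma,\lambda,C$; $c$ may change between lines |
| $a\asymp b$ | $a/b$ lies between two such constants |

### B. Distributed Online LQ Control

Agent $i\in[m]$ controls
$$x_{i,t+1}=Ax_{i,t}+Bu_{i,t}+w_{i,t},\qquad x_{i,t}\in\mathbb R^d,\quad u_{i,t}\in\mathbb R^k .$$
The initial states and noises are independent with law $\mathcal N(0,W)$. As in [1], $W\succeq\sigma^2I$ and $\mathrm{Tr}\,W\le\lambda^2$. We rescale so that $\sigma=1$. Thus $d\le\lambda^2$, while $k$ is unrestricted.

In round $t$, agent $i$ observes its state, acts, and then learns $L_{i,t}=\mathrm{diag}(Q_{i,t},R_{i,t})$. The matrices $Q_{i,t},R_{i,t}$ are positive definite, have trace at most $C$, and are fixed in advance. Write $L_t=\sum_iL_{i,t}$ and $z=(x,u)$.

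**Regret Definition:** Let $J_T(K)=\mathbb E\sum_{t\le T}z_t^\top L_tz_t$ for a plant driven by $u_t=Kx_t$. The individual regret of agent $j$ is
$$\mathrm{Regret}_T^j=\mathbb E\sum_{t=1}^Tz_{j,t}^\top L_tz_{j,t}-\inf_{K}J_T(K),$$
where $K$ ranges over the strongly stable gains of Definition 1.

**Network Structure:** A network is a doubly stochastic matrix $P$ with second singular value at most $\beta<1$. At the end of each round, agent $i$ may send any message to agent $j$ if $[P]_{ij}>0$. The distance from $i$ to $j$ is the length of a shortest directed path, and $D$ is the largest distance.

A network is *bidirectional* if $[P]_{ij}>0$ implies $[P]_{ji}>0$. Symmetry is not among the stated hypotheses of [1], so we treat both general and bidirectional networks.

**Minimax Regret:** For either class, let
$$\mathcal R(m,\beta,k,T)=\sup_{\text{plant},\,P}\ \inf_{\text{algorithm}}\ \sup_{\text{costs}}\ \max_j\ \mathrm{Regret}_T^j .$$
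The plants have $k$ inputs and admit a strongly stable gain. Algorithms know the plant, $P$ and $T$, and may share randomness.

### C. Strong Stability

**Definition 1** ([2]). A gain $K$ is $(\kappa,\gamma)$-strongly stable if $\|K\|\le\kappa$ and $A+BK=HGH^{-1}$ for some $G,H$ with $\|G\|\le1-\gamma$ and $\|H\|\|H^{-1}\|\le\kappa$.

Throughout, we fix $\kappa\ge1$, $0<\gamma\le1/2$, $\lambda^2\ge2$ and $C>0$, and set $\nu=2\kappa^4\lambda^2/\gamma$.

Let $Z_K=\binom IK$. For a strongly stable $K^s$, put
$$A_s=A+BK^s,\qquad X^s=\sum_{h\ge0}A_s^hW(A_s^h)^\top,\qquad \Sigma^s=Z_{K^s}X^sZ_{K^s}^\top .$$
Since $\|A_s^h\|\le\kappa(1-\gamma)^h$, we have $\mathrm{Tr}\,\Sigma^s\le\nu$. The state covariance at time $t$ is $X^s-A_s^tX^s(A_s^t)^\top$, so
$$J_T(K^s)\ge\sum_{t=1}^TL_t\bullet\Sigma^s-cm. \tag{1}$$

### D. SDP Relaxation for LQ Control

Let $F=(A\ B)$. Define the affine space of symmetric matrices
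$$\mathcal E=\{\Sigma:\Sigma_{xx}=F\Sigma F^\top+W\},$$
and its direction space $\mathcal E_0=\mathcal E-\mathcal E$. We use two subsets:
$$\mathcal S=\{\Sigma\in\mathcal E:\Sigma\succeq0,\ \mathrm{Tr}\,\Sigma\le\nu\},\qquad \mathcal S_+=\{\Sigma\in\mathcal E:0\prec\Sigma\preceq3\nu I\}.$$
For $\Sigma$ in either set, let $K(\Sigma)=\Sigma_{ux}\Sigma_{xx}^{-1}$ and $V(\Sigma)=\Sigma_{uu}-K(\Sigma)\Sigma_{xx}K(\Sigma)^\top$. Abbreviating these by $K,V$,
$$\Sigma=Z_K\Sigma_{xx}Z_K^\top+\mathrm{diag}(0,V).$$

The algorithm of [1] starts all agents at one point of $\mathcal S$ and runs
$$u_{j,t}\sim\mathcal N\big(K(\Sigma_{j,t})x_{j,t},V(\Sigma_{j,t})\big),\qquad \Sigma_{j,t+1}=\Pi_{\mathcal S}\Big[\sum_i[P]_{ij}\Sigma_{i,t}-\eta L_{j,t}\Big], \tag{2}$$
where $\Pi_{\mathcal S}$ is the Frobenius projection.

For $\Sigma\succ0$, define a local norm and a dual seminorm:
$$\|\Delta\|_\Sigma=\|\Sigma^{-1/2}\Delta\Sigma^{-1/2}\|_F,\qquad \|M\|_\Sigma^*=\max\{M\bullet\Delta:\Delta\in\mathcal E_0,\ \|\Delta\|_\Sigma\le1\}.$$
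The next lemma quantifies the saving from omitting $V$. Its qualitative form for a fixed $\Sigma$ is Theorem 4.2 of [2].

**Lemma 1.** There are constants $r_0\le1/2$, $c_1$ and $c_2$ with the following property. Let $\Sigma_1,\dots,\Sigma_T\in\mathcal S_+$ be deterministic, with $r_t:=\|\Sigma_t-\Sigma_{t-1}\|_{\Sigma_{t-1}}\le r_0$. Apply $u_t=K(\Sigma_t)x_t$. Then for all $M_t\succeq0$ with $\mathrm{Tr}\,M_t\le2C$,
$$\mathbb E\sum_{t=1}^Tz_t^\top M_tz_t\le\sum_{t=1}^TM_t\bullet\Sigma_t-c_1\sum_{t=1}^T\big(\|M_t\|_{\Sigma_t}^*\big)^2+c_2\sum_{t=2}^Tr_t^2 .$$

## III. Algorithm and Theoretical Results

### A. Algorithm

The agents work in blocks. They aggregate the costs of one block during the next, and update their common gain by solving one convex program.

> **Algorithm 1: Log-Determinant Distributed LQ Control**
>
> **Require:** the plant, the network, $T$, and a small constant $\eta$.
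>
> **Initialize:** $\ell=\min\{2D,T\}$, $n=\lceil T/\ell\rceil$, $\Lambda=\min\{k,\sqrt n\}$, and $\psi(\Sigma)=\Lambda\,\mathrm{Tr}\,\Sigma-\log\det\Sigma$.
>
> Split time into blocks of length $\ell$. Define $G_b=\frac1{m\ell}\sum_{t\in\text{block }b}L_t$ and
> $$\Gamma_b=\operatorname*{argmin}_{\Sigma\in\mathcal S_+}\ \eta\,(G_1+\dots+G_b)\bullet\Sigma+\psi(\Sigma),$$
> with an empty sum for $b\le0$.
>
> **In block** $b=1,\dots,n$:
> 1. Each agent $j$ applies $u_{j,t}=K(\Gamma_{b-2})x_{j,t}$.
> 2. If $b\ge2$, the agents add their shares of $G_{b-1}$ along a shortest-path tree into a root, and broadcast the sum along a shortest-path tree out of it.

Step 2 takes at most $2D$ rounds. Each link carries at most one $(d+k)\times(d+k)$ matrix per round, as in (2).

### B. Theoretical Result: Minimax Regret

Define
$$\Psi(\ell)=\ell\,k\log\Big(1+\frac{\sqrt{T/\ell}}{k}\Big).$$
This function is increasing, and $\Psi(a\ell)\le a\Psi(\ell)$ for $a\ge1$. Put
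$$\delta=\begin{cases}1-\beta&\text{for general networks},\\ \sqrt{1-\beta}&\text{for bidirectional networks},\end{cases}\qquad \tau_0=\frac{\log(1+m\delta)}{\delta},\qquad \tau=\min\{T,\tau_0\}.$$

**Theorem 2.** For all $m,k,T\ge2$ and $\beta\in[0.9,1)$, and for both classes of networks,
$$\mathcal R(m,\beta,k,T)\asymp m\,\Psi(\tau).$$

For $m\ge(1-\beta)^{-2}$ and $T\ge\tau_0$, this gives the following orders.

| | $k\ge\sqrt{T/\tau}$ | $2\le k\le(T/\tau)^{1/4}$ |
|---|---|---|
| General | $m(1-\beta)^{-1/2}\sqrt{T\log m}$ | $mk(1-\beta)^{-1}\log m\,\log(T/\tau)$ |
| Bidirectional | $m(1-\beta)^{-1/4}\sqrt{T\log m}$ | $mk(1-\beta)^{-1/2}\log m\,\log(T/\tau)$ |

Theorem 2 follows from three statements.

**Theorem 3 (Lower bound).** Let $k\ge2$ and let $\ell\in[T-1]$. Suppose at least $m/3$ agents are at distance at least $\ell$ to agent 1. On the plant (5) below, every algorithm has a cost sequence with $\mathrm{Regret}_T^1\ge c\,m\Psi(\ell)$.

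**Theorem 4 (Upper bound).** For a sufficiently small constant $\eta$, Algorithm 1 satisfies $\mathrm{Regret}_T^j\le c\,m\Psi(\min\{2D,T\})$ for every plant, network and agent. The costs may be positive semidefinite.

**Lemma 5 (Extremal networks).** Let $m\ge2$ and $\beta\in[0.9,1)$. Every network in either class has $D\le12\tau_0$. Each class contains a network in which at least $m/3$ agents are at distance at least $\tau_0/48$ to agent 1. The bidirectional example is symmetric and positive semidefinite.

To obtain Theorem 2, apply Theorem 3 with $\ell=\min\{\lceil\tau_0/48\rceil,T-1\}\ge\tau/48$, and Theorem 4 with $\min\{2D,T\}\le24\tau$.

The notation in [1] suppresses $m$. Its proof gives a factor $m^{7/4}$ with the stated step size, and $m^{5/4}$ with the best one for that proof. The same algorithm does better, by the mixing estimate used for dual averaging in [18].

**Theorem 6.** Let $m\ge2$ and $\bar\tau=\log(2m)/(1-\beta)$. If $T\ge(28C\nu)^2\bar\tau$, then (2) with $\eta=(\bar\tau T)^{-1/2}$ satisfies $\mathrm{Regret}_T^j\le c\,m\sqrt{\bar\tau T}$ on every network.

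For general networks with $m\ge(1-\beta)^{-2}$, we have $\tau_0\le\bar\tau\le4\tau_0$. Hence (2) is minimax optimal in the upper-left entry of the table, once $T$ meets the threshold of Theorem 6.

Both size conditions matter. For fixed $k$ the optimal regret is logarithmic in $T$. For fixed $m$ it does not diverge as $\beta\to1$, because $\tau_0\le m$.

## IV. Hard Instances

**Networks:** Let $\chi_i$ be the indicator of $(i-1,i]$. Given a Markov operator $\mathcal K$ on $(0,m]$ that preserves Lebesgue measure, define $[P]_{ij}=\int\chi_i\,\mathcal K\chi_j$.

For the one-way network, take $p=\beta^2$ and
$$(\mathcal Kf)(x)=p\,f(px)+\frac1m\int_{pm}^mf. \tag{3}$$
With probability $p$, the point $x$ moves to $px$. Otherwise it is reset uniformly in $(pm,m]$. The resets make the chain mix, but they give no shortcut toward agent 1.

For the bidirectional network, take $q=(1-2\delta)^2$ and layers $U_l=(q^{l+1}m,q^lm]$ for $l\ge0$. Let $\mathcal P_0$ average a function over each of $U_0\cup U_1,\ U_2\cup U_3,\dots$. Let $\mathcal P_1$ average it over each of $U_0,\ U_1\cup U_2,\dots$. Set
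$$\mathcal K=\tfrac12(\mathcal P_0+\mathcal P_1). \tag{4}$$

In either example, mixing $P$ with the identity gives a positive diagonal or makes the second singular value exactly $\beta$, without changing any distance.

**Plant:** Index the inputs by $0,\dots,k-1$, and take $d=2$, $W=I$ and
$$x^{(1)}_{t+1}=w^{(1)}_t,\qquad x^{(2)}_{t+1}=x^{(1)}_t+u^{(0)}_t+w^{(2)}_t. \tag{5}$$
A penalty on $x^{(2)}$ forces the agent to use input $0$. The matrices $R_{i,t}$ then reward it for setting the other inputs to unknown multiples of that input.

**Convex Losses:** The networks also give a lower bound without dynamics. Let $T\ge\tau_0$. Give the distant agents the loss $y_bx$ on $[-1,1]$, with independent uniform signs $y_b$ held for blocks of length $\ell=\lceil\tau_0/48\rceil$. Agent 1 has expected loss zero. By Khintchine's inequality, the best fixed point has expected loss at most $-\frac m3\ell\sqrt{\lfloor T/\ell\rfloor/2}$. The regret is therefore $\Omega(m\sqrt{\tau_0T})$.

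For $m\ge(1-\beta)^{-2}$, example (4) thus matches the upper bound of [4], including its logarithm. Example (3) shows that this upper bound cannot extend to all doubly stochastic matrices.

## V. Conclusion

We determined the worst-case regret of distributed online LQ control in $m$, $\beta$, $k$ and $T$, for $k\ge2$ and $\beta\ge0.9$. On large networks with one-way links and many inputs, the retuned algorithm of [1] is optimal. Bidirectional links replace the spectral gap by its square root, and few inputs make the regret logarithmic in the horizon. We did not optimize the dependence on $\kappa,\gamma,\lambda$, and hence on the state dimension. The lower bound also leaves out the case $k=1$.

## Appendix

### Proof of Lemma 5

We use $\|P-\mathbf 1\mathbf 1^\top/m\|\le\beta$ and $\tau_0\ge1$.

**(I) Diameter of a general network.** If $|S|\le m/2$, the weight leaving $S$ is
$$|S|-\mathbf 1_S^\top P\mathbf 1_S\ge\delta|S|(1-|S|/m)\ge\delta|S|/2 .$$
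Each agent receives total weight one. So $S$ has at least $\lceil\delta|S|/2\rceil\ge\frac12+\delta|S|/4$ out-neighbors outside it.

Let $S_r$ be the set reachable from a given agent in at most $r$ steps. While $|S_r|\le m/2$,
$$|S_{r+1}|+2/\delta\ge(1+\delta/4)(|S_r|+2/\delta).$$
Thus $|S_r|\le m/2$ implies $r\le\log(1+m\delta/4)/\log(1+\delta/4)\le5\tau_0$. The same holds for $P^\top$. Two sets of size above $m/2$ intersect, so $D\le10\tau_0+2\le12\tau_0$.

**(II) Diameter of a bidirectional network.** Replace $P$ by $(P+P^\top)/2$, which has the same links and second singular value at most $\beta$. If $m\delta\le1$, then $D\le m\le\tau_0/\log2$.

Otherwise, let $S,S'$ be balls of radius $\lceil1/\delta\rceil$ around any two agents. Each has at least $1/\delta$ elements. Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$. If the balls are more than $r$ apart, then $\mathbf 1_S^\top\mathsf T_r(P/\beta)\mathbf 1_{S'}=0$. Separating the constant eigenvector gives
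$$\mathsf T_r(1/\beta)\le m/\sqrt{|S||S'|}\le m\delta .$$
Since $\cosh\delta\le1/(1-\delta^2)=1/\beta$, the left side is at least $e^{r\delta}/2$. Hence
$$D\le2\lceil1/\delta\rceil+1+\log(2m\delta)/\delta\le12\tau_0 .$$

**(III) Spectra of the examples.** The $\chi_i$ are orthonormal, so $P$ is a compression of $\mathcal K$. It is doubly stochastic because $\mathcal K$ preserves constants and integrals. It remains to bound $\mathcal K$ by $\beta$ on mean-zero functions $f$.

For (3), $\mathcal Kf$ has mean zero and differs from $pf(p\,\cdot)$ by a constant. Therefore
$$\|\mathcal Kf\|_2^2\le\int_0^mp^2f(px)^2\,dx\le p\|f\|_2^2=\beta^2\|f\|_2^2 .$$

For (4), $\mathcal K$ is self-adjoint and positive semidefinite, and it annihilates functions with mean zero on every layer. So we may assume $f$ equals a constant $f_l$ on $U_l$. Put
$$a^2=\sum_{l\ge0}|U_{l+1}|(f_{l+1}-f_l)^2,\qquad b^2=\sum_{l\ge0}|U_l|(f_l-f_0)^2\ge\|f\|_2^2 .$$
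Since $|U_{l+1}|=q|U_l|$, the triangle inequality gives $b\le a+\sqrt q\,b$. Consequently
$$\langle f,(I-\mathcal K)f\rangle=\frac{a^2}{2(1+q)}\ge\frac{(1-\sqrt q)^2}{4}\|f\|_2^2=(1-\beta)\|f\|_2^2 .$$

**(IV) Distances in the examples.** Both operators move $x$ only to points at least $px$, where $p=\beta^2$ for (3) and $p=q^2$ for (4). For $\beta\ge0.9$, both values satisfy $1-p\ge\delta$ and $\log(1/p)\le24\delta$.

A link from $i$ to $j$ requires $j>p(i-1)$. With $\varphi(i)=1+(1-p)(i-1)$, this reads $\varphi(j)>p\,\varphi(i)$. As $\varphi(1)=1$, the distance from $i$ to agent 1 is at least $\log\varphi(i)/\log(1/p)$. For the $\lfloor m/2\rfloor\ge m/3$ agents with $i-1\ge m/2$, this is at least
$$\frac{\log(1+m\delta/2)}{24\delta}\ge\frac{\tau_0}{48}.\qquad\blacksquare$$

### Proof of Theorem 3

By scaling the costs, assume $C=3$. Let $\mathcal F$ be the set of distant agents, and put
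$$n=\lfloor(T-1)/\ell\rfloor,\qquad k_0=\min\{k-1,\lfloor\sqrt n\rfloor\}.$$

**(I) Random costs.** Let $r=1/(2\sqrt{k_0})$. Draw $\theta_1,\dots,\theta_{k_0}$ independently from the density $r^{-1}\cos^2(\pi\theta/2r)$ on $[-r,r]$. Then $\|\theta\|^2\le1/4$.

Given $\theta$, draw independent pairs $(I_b,y_b)$ for $b\in[n]$. Here $I_b$ is uniform on $[k_0]$, and $y_b\in\{-1,1\}$ has conditional mean $\theta_{I_b}$. For $i\in\mathcal F$ and $(b-1)\ell<t\le b\ell$, set
$$R_{i,t}=(e_{I_b}-y_be_0)(e_{I_b}-y_be_0)^\top,\qquad Q_{i,t+1}=\mathrm{diag}(0,1).$$
All other cost matrices are zero. Step (IV) makes them positive definite.

The expected cost of agent 1, or of a benchmark gain, is $|\mathcal F|\sum_{t\le n\ell}(1+\mathbb E f_t)$, where
$$f_t=\big(x_t^{(1)}+u_t^{(0)}\big)^2+\big(u_t^{(I_b)}-y_bu_t^{(0)}\big)^2 .$$

**(II) The agent and the benchmark.** Fix $t$ in block $b$. No information about $(I_b,y_b)$ reaches agent 1 before that block ends. Condition on the earlier pairs, the noise preceding round $t$, and the algorithm's randomness. These determine $x_{1,t}$ and $u_{1,t}$.

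Let $\hat\theta$ be the posterior mean of $\theta$ given the earlier pairs, and let $s(\theta)=\|\theta\|^2/k_0$. Minimizing first over $u^{(1)},\dots,u^{(k_0)}$ and then over $u^{(0)}$ shows that the conditional mean of $f_t$ is at least
$$\min_{v}\Big\{(x_t^{(1)}+v)^2+(1-s(\hat\theta))v^2\Big\}=\Big(1-\frac1{2-s(\hat\theta)}\Big)\big(x_t^{(1)}\big)^2 .$$
The variable $x_t^{(1)}$ is standard normal and independent of the costs.

Now consider the gain $K_\theta$ given by
$$u=-\frac{x^{(1)}}{2-s(\theta)}\,(1,\theta_1,\dots,\theta_{k_0},0,\dots,0)^\top .$$
It has $\|K_\theta\|\le1$ and $\|A+BK_\theta\|\le1/2$, so it is strongly stable. Given $\theta$, its mean value of $f_t$ is $1-1/(2-s(\theta))$.

The function $1/(2-s)$ is convex with slope at least $1/4$ on $[0,1/4]$. Given the earlier pairs, $s(\theta)-s(\hat\theta)$ has the same mean as $\|\theta-\hat\theta\|^2/k_0$. Hence the agent's excess in $\mathbb Ef_t$ is at least
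$$\mathbb E\Big[\frac1{2-s(\theta)}-\frac1{2-s(\hat\theta)}\Big]\ge\frac{\mathbb E\|\theta-\hat\theta\|^2}{4k_0}. \tag{6}$$

**(III) Estimation error.** We use the van Trees inequality [22]. Suppose a scalar parameter has a smooth prior density that vanishes at the endpoints of its interval and has Fisher information $\mathcal I_0$. If a smooth model has Fisher information at most $\mathcal I$, every estimator has mean squared error at least $1/(\mathcal I+\mathcal I_0)$.

For each $\theta_i$, the prior has $\mathcal I_0=4\pi^2k_0$. The first $b-1$ pairs have information
$$\frac{b-1}{k_0(1-\theta_i^2)}\le\frac{4(b-1)}{3k_0}.$$
So (6) is at least $k_0/(160(b-1+k_0^2))$. Summing over rounds, the expected regret against $K_\theta$ is at least
$$\frac{m\ell}{480}\,k_0\log\Big(1+\frac n{k_0^2}\Big)\ge\frac{m\ell}{1440}\,k\log\Big(1+\frac{\sqrt n}k\Big).$$
For the last step, if $k_0=k-1$, use $k_0\ge k/2$ and $n/k_0^2\ge\sqrt n/k$. Otherwise use $k_0\ge\sqrt n/2$ and $n/k_0^2\ge1$. Since $n\ge T/(4\ell)$, the right side is at least $m\Psi(\ell)/2880$.

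**(IV) Positive definiteness.** Add $\zeta I$ to every cost matrix, with $0<\zeta\le1/k$. The traces stay at most $3$. The lower bound on the agent's cost remains valid, and the cost of $K_\theta$ rises by at most $c\zeta mT$. Choose $\zeta$ so that this is at most half the bound in (III). Some realization of the costs then gives the claimed regret. $\blacksquare$

### Proof of Lemma 1

We record two facts. If $\|\Sigma'-\Sigma\|_\Sigma\le r<1$, then $(1-r)\Sigma\preceq\Sigma'\preceq(1+r)\Sigma$, and therefore
$$(1-r)\|\cdot\|_{\Sigma'}\le\|\cdot\|_\Sigma\le(1+r)\|\cdot\|_{\Sigma'},\qquad \|\cdot\|^*_{\Sigma'}\le(1+r)\|\cdot\|^*_\Sigma. \tag{7}$$
If $M\succeq0$, $\mathrm{Tr}\,M\le2C$ and $\Sigma\in\mathcal S_+$, then
$$\|M\|_\Sigma^*\le\|\Sigma^{1/2}M\Sigma^{1/2}\|_F\le M\bullet\Sigma\le g:=6C\nu. \tag{8}$$

**(I) A matrix inequality.** For $\Sigma\succ0$, $K=K(\Sigma)$ and any symmetric $\Sigma'$, we claim
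$$Z_K\Sigma'_{xx}Z_K^\top\preceq\Sigma'+\|\Sigma'-\Sigma\|_\Sigma^2\,\Sigma. \tag{9}$$
Write $\Sigma=\Xi\Xi^\top$ and $\Sigma'=\Xi(I+\Omega)\Xi^\top$, where
$$\Xi=\begin{pmatrix}\Sigma_{xx}^{1/2}&0\\K\Sigma_{xx}^{1/2}&V(\Sigma)^{1/2}\end{pmatrix}.$$
Then $\|\Omega\|\le\|\Omega\|_F=\|\Sigma'-\Sigma\|_\Sigma=:r$. The left side of (9) equals $\Xi\,\mathrm{diag}(I+\Omega_{xx},0)\,\Xi^\top$. At a vector $(a,b)$, the quadratic form of $I+\Omega-\mathrm{diag}(I+\Omega_{xx},0)$ is
$$\|b\|^2+(0,b)^\top\Omega\,(2a,b)\ge\|b\|^2-r\|b\|\sqrt{4\|a\|^2+\|b\|^2}\ge-r^2(\|a\|^2+\|b\|^2).$$
This proves (9).

**(II) Comparison with a fixed feasible point.** Let $\mu=1/(3\nu)$, $r_0=\mu/8$ and $\rho=(1-\mu)/(1-r_0)$. Write
$$\widehat\Sigma_t=\mathbb Ez_tz_t^\top,\qquad \widehat X_t=\mathbb Ex_tx_t^\top,\qquad X_t=(\Sigma_t)_{xx},\qquad Z_t=Z_{K(\Sigma_t)}.$$
For every $\Sigma'\in\mathcal E$ with $\Sigma'\succeq0$, we claim
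$$\widehat\Sigma_t\preceq\Sigma'+\phi_t\Sigma_t,\qquad \phi_t=\sum_{h=0}^{t-1}\rho^h\|\Sigma'-\Sigma_{t-h}\|^2_{\Sigma_{t-h}}. \tag{10}$$

It suffices to show $\widehat X_t-\Sigma'_{xx}\preceq\rho\phi_{t-1}X_t$, with $\phi_0=0$. Indeed, (10) then follows from $\widehat\Sigma_t=Z_t\widehat X_tZ_t^\top$, the bound $Z_tX_tZ_t^\top\preceq\Sigma_t$, and (9).

For $t=1$, we have $\widehat X_1=W\preceq\Sigma'_{xx}$. For $t\ge2$, induction gives
$$\widehat X_t-\Sigma'_{xx}=F(\widehat\Sigma_{t-1}-\Sigma')F^\top\preceq\phi_{t-1}(X_{t-1}-W)\preceq\rho\,\phi_{t-1}X_t .$$
The last step uses $W\succeq\mu X_{t-1}$ and $X_{t-1}\preceq X_t/(1-r_0)$.

**(III) Choice of that point.** Fix $t$ and let $a=\|M_t\|^*_{\Sigma_t}$, attained at $\Delta\in\mathcal E_0$. Set
$$\bar\rho=\rho(1+r_0)^2\le e^{-\mu/2},\qquad c_0=\frac2{1-\bar\rho},\qquad \vartheta=\frac1{2c_0g}.$$
Take $\Sigma'=\Sigma_t-\vartheta a\Delta$. By (8), $\vartheta a\le1$, so $\Sigma'\succeq0$. By (7),
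$$\|\Sigma'-\Sigma_{t-h}\|_{\Sigma_{t-h}}\le(1+r_0)^h\Big(\vartheta a+\sum_{l=t-h+1}^tr_l\Big).$$
Thus $\phi_t\le c_0\vartheta^2a^2+\xi_t$, where
$$\xi_t=2\sum_{h=1}^{t-1}h\bar\rho^{\,h}\sum_{l=t-h+1}^tr_l^2 .$$
Now (8) and (10) give
$$M_t\bullet\widehat\Sigma_t\le M_t\bullet\Sigma_t-\vartheta a^2+g\phi_t\le M_t\bullet\Sigma_t-\tfrac12\vartheta a^2+g\xi_t .$$
Finally, $\sum_t\xi_t\le2\big(\sum_{h\ge1}h^2\bar\rho^{\,h}\big)\sum_lr_l^2$. Summing over $t$ proves the lemma. $\blacksquare$

### Proof of Theorem 4

Step (III) shows that $\mathcal S_+$ is nonempty. The minimizers $\Gamma_b$ exist and are unique because $\psi$ is strictly convex and diverges at singular matrices. Choose $\eta$ so that
$$2\eta g\le r_0,\qquad 6\eta+4c_2\eta^2\le c_1/4 .$$
Let $a_b=\|G_b\|^*_{\Gamma_{b-1}}$ and $\varrho_b=\|\Gamma_b-\Gamma_{b-1}\|_{\Gamma_{b-1}}$, with $a_0=\varrho_0=0$.

**(I) Movement of the iterates.** Adding the first-order optimality conditions for $\Gamma_{b-1}$ and $\Gamma_b$ gives
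$$(\Gamma_{b-1}^{-1}-\Gamma_b^{-1})\bullet(\Gamma_b-\Gamma_{b-1})\le\eta\,G_b\bullet(\Gamma_{b-1}-\Gamma_b)\le\eta a_b\varrho_b .$$
Let $\omega_i>-1$ be the eigenvalues of $\Gamma_{b-1}^{-1/2}(\Gamma_b-\Gamma_{b-1})\Gamma_{b-1}^{-1/2}$. The left side equals $\sum_i\omega_i^2/(1+\omega_i)$, which is at least $\varrho_b^2/(1+\varrho_b)$. Since $\eta a_b\le\eta g\le1/2$,
$$\varrho_b\le2\eta a_b\le r_0. \tag{11}$$

**(II) The saving pays for the delay.** Apply Lemma 1 with $M_t=L_t/m$ and $\Sigma_t=\Gamma_{b-2}$ on block $b$. By convexity and (7),
$$\frac1\ell\sum_{t\in\text{block }b}\big(\|M_t\|^*_{\Gamma_{b-2}}\big)^2\ge\big(\|G_b\|^*_{\Gamma_{b-2}}\big)^2\ge\frac{a_b^2}4 .$$
By (7) and (11),
$$\sum_bG_b\bullet(\Gamma_{b-2}-\Gamma_b)\le\sum_ba_b(2\varrho_{b-1}+\varrho_b)\le6\eta\sum_ba_b^2 .$$
Also $\sum_tr_t^2\le4\eta^2\sum_ba_b^2$. Our choice of $\eta$ therefore yields
$$\frac1{m\ell}\,\mathbb E\sum_tz_{j,t}^\top L_tz_{j,t}\le\sum_bG_b\bullet\Gamma_b .$$
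Induction on the number of blocks, using the optimality of each $\Gamma_b$, gives for every $\widetilde\Sigma\in\mathcal S_+$
$$\sum_bG_b\bullet\Gamma_b\le\sum_bG_b\bullet\widetilde\Sigma+\frac{\psi(\widetilde\Sigma)-\psi(\Gamma_0)}\eta. \tag{12}$$

**(III) The comparator.** Fix a strongly stable $K^s$. Let $N=I+B^\top B$ and $\epsilon=\Lambda/n\le1$. Let $\widetilde\Sigma$ be the steady-state covariance of $u=K^sx+v$, with independent $v\sim\mathcal N(0,\epsilon N^{-1})$. Since $BN^{-1}B^\top\preceq I\preceq W$,
$$\widetilde\Sigma\preceq(1+\epsilon)\Sigma^s+\mathrm{diag}(0,\epsilon I).$$
Hence $\widetilde\Sigma\in\mathcal S_+$ and $\mathrm{Tr}\,\widetilde\Sigma\le2\nu+k\epsilon$. Moreover,
$$\sum_bG_b\bullet(\widetilde\Sigma-\Sigma^s)\le2C(\nu+1)\Lambda. \tag{13}$$

For any $\Sigma\in\mathcal S_+$ with $V=V(\Sigma)$, we have $\det\Sigma=\det\Sigma_{xx}\det V$. Since $\Sigma_{xx}\succeq BVB^\top$ and $\Sigma_{uu}\succeq V$, we also have $\mathrm{Tr}\,\Sigma\ge\mathrm{Tr}(NV)$. Applying $\Lambda y-\log y\ge1+\log\Lambda$ to the eigenvalues of $NV$ gives
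$$\psi(\Gamma_0)\ge k+k\log\Lambda+\log\det N-d\log(3\nu).$$
On the other hand, $\widetilde\Sigma_{xx}\succeq I$ gives
$$\psi(\widetilde\Sigma)\le\Lambda(2\nu+k\epsilon)-k\log\epsilon+\log\det N .$$
Now $\Lambda\epsilon=\Lambda^2/n\le1$, with equality unless $\Lambda=k$. Therefore
$$\psi(\widetilde\Sigma)-\psi(\Gamma_0)\le2\nu\Lambda+\Lambda\log(n/\Lambda^2)+d\log(3\nu). \tag{14}$$

Combine (1) and (12)–(14), and use $d\le\lambda^2$ and $\Lambda\ge1$:
$$\mathrm{Regret}_T^j\le c\,m\ell\Lambda\big(1+\log(n/\Lambda^2)\big)\le c\,m\ell k\log(1+\sqrt n/k).$$
Since $n\le2T/\ell$, this is at most $c\,m\Psi(\ell)$. $\blacksquare$

### Proof of Theorem 6

Let $G=2C\ge\|L_{i,t}\|_F$ and $Y_{j,t}=\sum_i[P]_{ij}\Sigma_{i,t}\in\mathcal S$.

**(I) Disagreement.** Nonexpansiveness of the projection gives $\|\Sigma_{j,t+1}-Y_{j,t}\|_F\le\eta G$. Unrolling (2), each $\Sigma_{j,t}$ differs from the network average by at most
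$$\eta G\sum_{h\ge0}\sum_i\Big|[P^h]_{ij}-\frac1m\Big|\le\eta G\sum_{h\ge0}\min\{2,\sqrt m\beta^h\}\le3\eta G\bar\tau$$
in Frobenius norm. Hence $\|Y_{i,t}-\Sigma_{j,t}\|_F\le6\eta G\bar\tau$ for all $i,j$. Using the assumption on $T$,
$$\|\Sigma_{j,t+1}-\Sigma_{j,t}\|\le\xi:=7\eta G\bar\tau\le\frac1{2\nu}.$$

**(II) Steady-state regret.** By convexity, $\sum_i\|Y_{i,t}-\Sigma^s\|_F^2\le\sum_i\|\Sigma_{i,t}-\Sigma^s\|_F^2$. Expanding the squared distance after each gradient step and telescoping gives
$$\sum_{t,i}L_{i,t}\bullet(Y_{i,t}-\Sigma^s)\le\frac{2m\nu^2}\eta+\frac{m\eta G^2T}2 .$$
Replacing $Y_{i,t}$ by $\Sigma_{j,t}$ costs at most $6m\eta G^2\bar\tau T$.

**(III) Tracking.** Write $X_t=(\Sigma_{j,t})_{xx}$, $\widehat X_t=\mathbb Ex_{j,t}x_{j,t}^\top$ and $A_t=A+BK(\Sigma_{j,t})$. Then
$$\widehat X_{t+1}-X_t=A_t(\widehat X_t-X_t)A_t^\top,\qquad A_tX_tA_t^\top\preceq(1-1/\nu)X_t .$$
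Suppose $\widehat X_t-X_t\preceq2\nu\xi X_t$, which holds at $t=1$. Since $X_{t+1}\succeq I$,
$$\widehat X_{t+1}-X_{t+1}\preceq\big[2\nu\xi(1-1/\nu)(1+\xi)+\xi\big]X_{t+1}\preceq2\nu\xi X_{t+1}.$$
So the bound holds for all $t$, and $\mathbb Ez_{j,t}z_{j,t}^\top\preceq(1+2\nu\xi)\Sigma_{j,t}$. Tracking thus adds at most $4C\nu^2\xi mT$ to the cost.

Together with (1) and (II), this gives $\mathrm{Regret}_T^j\le c\,m(1+1/\eta+\eta\bar\tau T)\le c\,m\sqrt{\bar\tau T}$. $\blacksquare$
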